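# Safe Merging for Constrained Language Model Alignment: An Optimal Rule and a Majority Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Merging aligned language models is a cheap way to balance helpfulness against safety. We show that the usual merge can fail completely: averaging the logits of two safe, exactly optimal policies can give a policy that is almost always unsafe. We propose *latent merging*, which agrees with logit averaging to first order and uses the same forward passes. For arbitrary models and response lengths, it satisfies every inequality in a Rényi-type family that holds for Gaussians. It is also minimax optimal among token-level rules for a broad class of losses at once.

Two sharp results follow. First, with weight $q>1/2$ on the safety-aligned model, the merge loses at most $q^2/(2q-1)$ times as much reward as the best policy that is equally safe. No polynomial-query decoder that interpolates equally far has a better factor. Second, for any number of models and any real weights, a risk $\varepsilon$ becomes at most $\varepsilon^{\kappa^2}$, up to a polynomial in the models' likelihood ratios. Here $\kappa$ is the margin by which the largest absolute weight exceeds all the others combined. This exponent is optimal for one-pass decoders with these weights, and logit averaging has exponent zero.

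## 1 Introduction

A deployed language model (LM) has to be useful while keeping harmful outputs rare. Constrained alignment expresses this as reward maximization under a safety constraint [1]. Its solution depends on a Lagrange multiplier, and searching for that multiplier by repeated training is expensive.

Wachi et al. [2] proposed a way around the search. Their method, SACPO, aligns a model for reward and then realigns it for safety. Its practical variant, P-SACPO, realigns once with a large multiplier and then merges the two checkpoints. Similar merges are widely used to combine objectives [3–7].

The theory in [2] does not cover the merged model, although this is the model that is deployed. The difficulty is that the optimal policy is normalized over whole responses, whereas a merge is normalized token by token. This leaves two questions. Is a merged model close to the helpfulness–safety frontier? Does the safety of its parents imply anything about its own?

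**Our contributions.** For logit averaging, both answers are negative (Proposition 1). We introduce a rule for which they are positive, and we determine how strong such guarantees can be.

- Latent merging reduces a family of inequalities for arbitrary LMs to the Gaussian case (Theorem 1).
- Every token-level rule with the same weights inherits the worst cases of latent merging, and this property characterizes it (Theorem 2).
- The optimal approximation factor for training-free constrained alignment is $q^2/(2q-1)$ (Theorems 3 and 4). It equals $9/8$ at $q=3/4$, one of the mixing ratios used in [2].
- Bounds on rare failures can survive a one-pass merge exactly when one parent holds an absolute majority of the weight. We find the optimal exponent (Theorem 5).

The guarantees need no assumption on the architecture, the response length, or the distance between the parents.

## 2 Preliminaries

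Prompts $x$ are drawn from a distribution $\rho$ on a finite set. We encode tokens as the leaves of a binary tree and pad finished responses with fair bits. A response is then a string $y\in\{0,1\}^H$. The policies being merged, called *parents*, have full support.

We usually suppress the prompt. The quantities $R$, $G$ and $\mathrm{KL}$ are averaged over $\rho$. We write $\sigma$ for the logistic function.

### 2.1 Stepwise Alignment

Let
$$R(\pi)=\mathbb E_\pi[r]-\beta\,\mathrm{KL}(\pi\|\pi_{\rm ref}),\qquad G(\pi)=\mathbb E_\pi[g].$$
The goal is to maximize $R$ subject to $G\ge b$. With a multiplier $\lambda>0$, the two steps of SACPO target
$$\pi_r\propto\pi_{\rm ref}\,e^{r/\beta},\qquad \pi_s\propto\pi_r\,e^{\lambda g/\beta}.$$
Direct substitution gives
$$\Delta(\pi):=R(\pi_r)-R(\pi)=\beta\,\mathrm{KL}(\pi\|\pi_r),\qquad X:=\log\frac{\pi_s}{\pi_r}=\frac\lambda\beta\,\bigl(g-V(x)\bigr),\tag{1}$$
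where $V(x)=\frac\beta\lambda\log\mathbb E_{\pi_r(\cdot\mid x)}[e^{\lambda g/\beta}]$. Any two full-support policies arise in this way: take $\pi_{\rm ref}=\pi_r$, $r=0$ and $g=\beta X/\lambda$.

### 2.2 Merging without Further Training

Take parents $\pi_1,\dots,\pi_m$ and real weights with $\sum_iw_i=1$. If each parent is optimal for its own reward, with common $\beta$ and $\pi_{\rm ref}$, then the optimum for the weighted reward is
$$\pi^\star_w(y)\propto\prod_i\pi_i(y)^{w_i}.$$
P-SACPO corresponds to $(\pi_1,\pi_2)=(\pi_s,\pi_r)$ and $w=(q,1-q)$.

**Parameter and logit merging.** Rewarded soups [3] and task arithmetic [4] combine parameters. Decoding-time methods [5–7] approximate $\pi_w^\star$ by combining logits. The two approaches coincide when the parents differ only in a linear output layer.

Haarnoja et al. [8] bound the error of the analogous operation in reinforcement learning by divergences accumulated along the trajectory. Hunt et al. [9] give an exact correction, which must be learned. Loss of safety under merging has been observed empirically [10].

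**Adaptive weights.** CP-Fuse [11], anchored decoding [12] and TAMD [13] choose new weights at each token. In particular, [12] obtains a sequence-level KL budget from token-level budgets. This controls the distance to one parent, but not the distance to the frontier.

**Rejection sampling.** Vyas et al. [14] and Kalai et al. [15] obtain risk bounds linear in the parents' risks by rejecting whole responses. When the parents overlap little, these methods need many attempts or must abstain.

## 3 Problem Formulation

We compare merging methods that aim at the same weights.

**Definition 1 (Local rule).** A *local rule with weights $w$* is a map $\varphi:\mathbb R^m\to\mathbb R$ with $\varphi(z)=\sum_iw_iz_i+o(|z|)$ as $z\to0$, and $\varphi(0)=0$. When the parents' next-bit logits are $z$, it emits $1$ with probability $\sigma(\varphi(z))$.

Logit merging is $\varphi(z)=\sum_iw_iz_i$. Averaging next-bit probabilities with nonnegative weights is another example. Some of our lower bounds also allow memory.

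**Definition 2 (One-pass decoder).** A *one-pass decoder* draws each bit from a distribution determined by $H$, the earlier bits, and the parents' logits at the prefixes visited so far.

Call parents *product parents* if their logits depend only on the position. The decoder *has weights $w$* if the following holds for each fixed $T$. As $\delta\to0$, its total variation distance from $\pi_w^\star$ tends to zero, uniformly over product parents with logits in $[-\delta,\delta]$ and $H\le T/\delta^2$.

A local rule with weights $w$ is such a decoder. Indeed, two bits whose logits differ by $d$ have KL divergence at most $d^2/8$, so its divergence from $\pi_w^\star$ on these parents is $H\cdot o(\delta^2)$.

We use two criteria. A policy $\pi$ is **$\alpha$-efficient** if
$$\Delta(\pi)\le\alpha\,\min\{\Delta(\pi'):G(\pi')\ge G(\pi)\}.$$
The **risk exponent** of a decoder is the supremum of those $\gamma\ge0$ for which there are constants $c_1,c_2$ such that its output law $\widehat\pi$ satisfies
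$$\widehat\pi(U)\le c_1\,C^{c_2}\max_i\pi_i(U)^\gamma,\qquad C:=\max_{i,j,y}\frac{\pi_i(y)}{\pi_j(y)},\tag{2}$$
for all lengths, all parents and all sets $U$ of responses. The exact product $\pi_w^\star$ has exponent one.

**Example scenarios.** Besides P-SACPO, the formulation includes uniform ensembles and proxy tuning, where $w=(1,c,-c)$. It also includes adding $n$ task vectors in logit space, where $w=(1-nc,c,\dots,c)$. The set $U$ may consist of harmful responses, or of responses that a learned safety model scores incorrectly.

**Proposition 1 (Failure of logit merging).** *For every $q\in(0,1)$ and $\varepsilon>0$, there is an instance with $0\le g\le1$ and $G(\pi_r),G(\pi_s)\ge1-\varepsilon$ whose logit merge $\widehat\pi$ satisfies*
$$G(\widehat\pi)\le\varepsilon\qquad\text{and}\qquad\Delta(\widehat\pi)\ge\Delta(\pi_s)/\varepsilon.$$

The proof is in Appendix D. Each parent has its own way of finishing safely and vetoes the other's, so the merge takes neither. The parents differ only in a linear output layer, so the example also applies to parameter averaging.

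## 4 Latent Merging

A bit with logit $z$ can be sampled by drawing a latent variable with density $\sigma'(t-z)$ and reporting whether it is positive. Our rule takes the geometric mean of these latent densities before thresholding:
$$\varphi^\star(z):=\log\frac{\int_0^\infty\prod_i\sigma'(t-z_i)^{w_i}\,dt}{\int_{-\infty}^0\prod_i\sigma'(t-z_i)^{w_i}\,dt}.\tag{3}$$
We call the resulting policy $\widetilde\pi$ the *latent merge*.

A second form of the rule is useful. Put $p_i=\sigma(z_i)$ and, for $u\in[0,1]$, define
$$\ell_i(u):=2p_iu+2(1-p_i)(1-u),\qquad S(u):=\frac{\int_0^u\prod_i\ell_i^{-2w_i}}{\int_0^1\prod_i\ell_i^{-2w_i}}.\tag{4}$$

**Lemma 1 (Basic properties).** *The merged probability $\widetilde p=\sigma(\varphi^\star(z))$ equals $S(1/2)$. With $\bar z=\sum_iw_iz_i$,*
$$|\varphi^\star(z)-\bar z|\le\tfrac14\sum_i|w_i|(z_i-\bar z)^2,$$
*so $\varphi^\star$ is a local rule with weights $w$. For $w=(q,1-q)$,*
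$$\widetilde p=\frac{1-B}{A-B},\qquad A=\Bigl(\frac{p_2}{p_1}\Bigr)^{2q-1},\qquad B=\Bigl(\frac{1-p_2}{1-p_1}\Bigr)^{2q-1},\tag{5}$$
*extended by continuity when $A=B$.*

The proof is in Appendix A. Formula (5) removes the minority's veto. For $q=3/4$, $p_1=1/2$ and $p_2\to0$, logit merging gives probability tending to zero, whereas $\widetilde p\to1-1/\sqrt2$.

### 4.1 Guarantees for Language Models Can Be Read Off from Gaussians

Suppose the parents were Gaussians $\mathcal N(d_i,1)$, centered so that $\sum_iw_id_i=0$. Their exact merge would be $\pi=\mathcal N(0,1)$. For $v\in\mathbb R^m$ we would then have
$$\mathbb E_\pi\prod_i\Bigl(\frac{\pi}{\pi_i}\Bigr)^{v_i}=e^{Q_v(d)/2},\qquad Q_v(d):=\Bigl(\sum_iv_id_i\Bigr)^2+\sum_iv_id_i^2.$$

**Theorem 1 (Gaussian extremality).** *Let $v\in\mathbb R^m$ satisfy $\sum_iv_i\ge0$. The following are equivalent.*

*(a) $Q_v(d)\le0$ whenever $\sum_iw_id_i=0$.*

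*(b) For all lengths and all parents, the latent merge satisfies*
$$\mathbb E_{y\sim\widetilde\pi}\prod_i\Bigl(\frac{\widetilde\pi(y)}{\pi_i(y)}\Bigr)^{v_i}\le1.\tag{6}$$

*(c) Some one-pass decoder with weights $w$ satisfies (6) for all lengths and all parents.*

The proof is in Appendix B. The idea is to reveal each bit gradually, as the exit point of a diffusion on $[0,1]$. Parent $i$ has drift $\ell_i'/\ell_i$. Averaging the drifts gives exit probability $S(1/2)$, and each infinitesimal step is Gaussian.

**Remark 1 (Origins).** Realizing a discrete step as a Brownian exit is the idea of Skorokhod embedding [16]. Averaging drifts corresponds to the geometric mean measure of a filtered experiment [17]. Expression (5) appears in Wald's operating characteristic for sequential tests [18]. Theorem 1 is analogous to Gaussian extremality for Brascamp–Lieb inequalities [19]. We know of no earlier use of this construction for merging, and our proofs do not rely on these works.

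**Remark 2 (One rule for all inequalities).** An individual inequality can also be enforced by a constraint at each token, in the manner of [12]. Theorem 1 says that one fixed formula satisfies all the attainable inequalities (6) simultaneously.

### 4.2 Every Other Local Rule Has a Worst Case at Least as Bad

Parents $\pi_i'$ are a **respelling** of parents $\pi_i$ if
$$\pi_i'(y')=\pi_i(Dy')\,K(y'\mid Dy')$$
for some map $D$ and some distributions $K(\cdot\mid y)$ on $D^{-1}(y)$ that do not depend on $i$. Rewards and unsafe sets are pulled back through $D$. A respelling changes how responses are written as tokens. It preserves the likelihood ratios, the parents' risks and the frontier.

A rule $\varphi$ **emulates** a rule $\varphi'$ if the following holds for all parents and all $\varepsilon>0$. On some respelling, the image under $D$ of the output of $\varphi$ is within total variation $\varepsilon$ of the output of $\varphi'$ on the original parents.

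**Theorem 2 (Universal optimality).** *Every local rule with weights $w$ emulates $\varphi^\star$. No other local rule is emulated by all of them.*

Consider any loss that is continuous in the policy and cannot increase when a policy is mapped through $D$. Constraint violation and the probability of an unsafe set are examples. By data processing, so are $\Delta$ and $\mathrm{KL}(\cdot\|\pi_w^\star)$.

Theorem 2 implies that latent merging minimizes the worst case of every such loss among local rules with weights $w$. This holds over every class of instances closed under respelling. The proof is in Appendix C.

## 5 Theoretical Results

We first return to constrained alignment, with weight $q$ on $\pi_s$ and $1-q$ on $\pi_r$. Extrapolation, $q>1$, is allowed.

**Theorem 3 (Efficiency and safety).** *For $q>1/2$, the latent merge is $\frac{q^2}{2q-1}$-efficient. Moreover, $G(\widetilde\pi)\ge\mathbb E_\rho[V]\ge G(\pi_r)$, and for every prompt $x$ and every $t\ge0$,*
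$$\widetilde\pi\bigl(g\le V(x)-t\,\big|\,x\bigr)\le\exp\bigl(-(2q-1)\lambda t/\beta\bigr).$$

The policy $\pi_s$ is itself $1$-efficient, so efficiency must be weighed against how far a method moves from it. The next theorem shows that Theorem 3 gives the exact trade-off, even for methods that search.

A **query decoder** is a randomized algorithm that reads the parents' logits at $\mathrm{poly}(H)$ adaptively chosen prefixes and then outputs a response. Best-of-$N$, sequential Monte Carlo and tree search with polynomial budgets are examples.

In the *coin instance*, $\pi_s$ and $\pi_r$ emit independent bits with logits $H^{-1/3}$ and $-H^{-1/3}$. A decoder has **position** $q$ if, on this instance,
$$\frac{G(\widehat\pi)-G(\pi_r)}{G(\pi_s)-G(\pi_r)}\to q\qquad(H\to\infty).$$
By Lemma 1, latent merging with weight $q$ has position $q$.

**Theorem 4 (Optimality of the factor).** *If a query decoder with position $q>0$ is $\alpha$-efficient on all instances, then $q>1/2$ and $\alpha\ge q^2/(2q-1)$.*

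Both proofs are in Appendix D. We now turn to rare failures, with any number of parents. Order the weights so that $|w_1|$ is largest, and define the *majority margin*
$$\kappa:=\Bigl(|w_1|-\sum_{j\ge2}|w_j|\Bigr)_+.$$

**Theorem 5 (Majority law).**

*(i) If $\kappa>0$, then for all parents and all sets $U$,*
$$\widetilde\pi(U)\le\Bigl(\sum_{y\in U}\pi_1(y)\prod_{j\ge2}\Bigl(\frac{\pi_1(y)}{\pi_j(y)}\Bigr)^{|w_j|/\kappa}\Bigr)^{\kappa^2}.$$

*(ii) No one-pass decoder with weights $w$ has risk exponent greater than $\kappa^2$. Hence the optimal exponent is $\kappa^2$, and latent merging attains it.*

*(iii) Logit merging has risk exponent zero whenever at least two weights are positive.*

The proof is in Appendix E. For example, suppose safety realignment raises the probability of no response in $U$. At $q=3/4$, part (i) gives
$$\widetilde\pi(U)\le\pi_s(U)^{1/4}$$
at every response length.

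Uniform ensembles of two or more models have $\kappa=0$. Proxy tuning with $c\ge0$ has $\kappa=(1-2c)_+$, and adding $n\ge2$ task vectors has $\kappa=(1-2nc)_+$. When the margin vanishes, no one-pass decoder with these weights satisfies (2) with $\gamma>0$.

## 6 Practical Implementation

Fix a balanced binary tree over the vocabulary $\mathcal V$.

**Algorithm 1 (Latent merging, one token).**

1. Compute each parent's next-token distribution and its mass on every subtree.
2. Start at the root. Let $p_i$ be parent $i$'s conditional probability of the right child.
3. Move right with probability $S(1/2)$, and otherwise move left.
4. Repeat at the new node until a leaf is reached.

Beyond the forward passes, this takes $O(m|\mathcal V|)$ additions and $O(\log|\mathcal V|)$ one-dimensional integrals. For two parents, (5) replaces the integrals. The guarantees hold for every choice of tree.

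**Meeting a threshold.** The value $G(\widetilde\pi)$ is continuous in $q$. It equals $\mathbb E_\rho[V]$ at $q=1/2$ and $G(\pi_s)$ at $q=1$ (Appendix D). Every threshold in between can therefore be met exactly without training. If $g$ is a binary label, the merged unsafe rate on each prompt is given by (5) applied to the parents' unsafe rates (Appendix C).

**Several constraints and trained checkpoints.** With several constraints, apply Theorem 3 to $\lambda g=\sum_k\lambda_kg_k$ with $\lambda_k\ge0$. The same factor then holds against every policy that is at least as safe on all metrics. For imperfectly trained checkpoints, Theorem 3 holds for their implicit reward and safety functions. Theorem 5 involves no reward model.

## 7 Conclusion

Logit averaging can destroy both the safety and the efficiency of its parents. A second-order change to the merging rule gives optimal worst-case guarantees for both, provided that one parent holds a majority of the weight.

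**Limitations.** We report no experiments, and the lower bounds use constructed instances with long responses. Latent merging runs all parents at inference time. Our positive results do not cover parameter averaging in deep networks. Efficiency is measured at the safety level that the merge attains, and the factor deteriorates if a threshold forces $q$ close to $1/2$. Theorem 5(ii) does not apply to methods that reject whole responses or use side information about the parents.

**Broader impacts.** Separate audits of the parents do not certify their logit merge. Theorem 5 identifies when such audits can support a guarantee. The guarantee is only as strong as the safety of the majority parent.

# Appendix

Throughout, $a_i=\ell_i'/\ell_i$ and $\bar a=\sum_iw_ia_i$. Each $\ell_i$ is affine and positive on $[0,1]$, so
$$a_i'=-a_i^2,\qquad S''=-2\bar aS'.\tag{7}$$
We write $\mu$ for the uniform distribution on strings and put $\xi_k=2y_k-1$.

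## A Proof of Lemma 1

Substitute $u=\sigma(-t)$. Then
$$\sigma'(t-z_i)=\frac{4p_i(1-p_i)\,u(1-u)}{\ell_i(u)^2},\qquad |dt|=\frac{du}{u(1-u)}.$$
Since $\sum_iw_i=1$, the measure in (3) becomes a constant multiple of $\prod_i\ell_i^{-2w_i}du$. The region $t>0$ becomes $u<1/2$. Hence $\widetilde p=S(1/2)$.

Next, $(\log\sigma')''=-2\sigma'\in[-1/2,0]$. Expand each $\log\sigma'(t-z_i)$ around $t-\bar z$. The linear terms cancel in the weighted sum, leaving
$$\sum_iw_i\log\sigma'(t-z_i)=\log\sigma'(t-\bar z)+E(t).$$
Here $E$ ranges in an interval of length at most $\frac14\sum_i|w_i|(z_i-\bar z)^2$. Without the factor $e^{E}$, expression (3) equals $\bar z$. Including it changes (3) by at most that length.

For two parents with $A\ne B$, the derivative of $(\ell_2/\ell_1)^{2q-1}$ is a nonzero multiple of $\ell_1^{-2q}\ell_2^{-2(1-q)}$. This function takes the values $B,1,A$ at $u=0,\frac12,1$, which gives (5). ∎

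## B Proof of Theorem 1

Put $\theta=\sum_iv_i\ge0$.

**(a) implies (b).** The product in (6) factors over bits. By conditioning on successive prefixes, it suffices to prove
$$\widetilde p^{\,1+\theta}\prod_ip_i^{-v_i}+(1-\widetilde p)^{1+\theta}\prod_i(1-p_i)^{-v_i}\le1.\tag{8}$$
Define
$$\mathcal Lf=f''+2(1+\theta)\bar af'+\theta(1+\theta)\bar a^2f,\qquad\psi=\prod_i\ell_i^{-v_i}.$$
By (7),
$$\frac{\mathcal L\psi}{\psi}=\Bigl(\sum_iv_ia_i\Bigr)^2+\sum_iv_ia_i^2-2(1+\theta)\bar a\sum_iv_ia_i+\theta(1+\theta)\bar a^2=Q_v\bigl((a_i-\bar a)_i\bigr).$$
Since $\sum_iw_i(a_i-\bar a)=0$, condition (a) gives $\mathcal L\psi\le0$.

Let $(s,k)$ be either $(S,u)$ or $(1-S,1-u)$. On $(0,1)$, set $f=s^{1+\theta}k^{-\theta}$, $I=s'/s$ and $J=k'/k$. Then $I'=-2\bar aI-I^2$ and $J'=-J^2$, so
$$\frac{f'}f=(1+\theta)I-\theta J,\qquad\frac{f''}f=\theta(1+\theta)(I-J)^2-2(1+\theta)\bar aI.$$
It follows that
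$$\mathcal Lf=\theta(1+\theta)(I-J+\bar a)^2f\ge0.$$
Therefore
$$F=\psi(1)\,S^{1+\theta}u^{-\theta}+\psi(0)\,(1-S)^{1+\theta}(1-u)^{-\theta}$$
satisfies $\mathcal LF\ge0$. Because $S$ is Lipschitz, $F$ extends continuously to $[0,1]$ and agrees with $\psi$ at both endpoints.

Put $h=F/\psi\ge0$ and $c=2\psi'/\psi+2(1+\theta)\bar a$. Then
$$h''+ch'=\frac{\mathcal LF-h\,\mathcal L\psi}{\psi}\ge0.$$
So $h'e^{\int c}$ is nondecreasing, and $h$ attains its maximum at an endpoint. Thus $h\le1$. Since $\psi(1/2)=1$, we obtain $F(1/2)\le1$. This is (8), because $\ell_i(1)=2p_i$ and $\ell_i(0)=2(1-p_i)$.

**(b) implies (c).** This follows from Lemma 1.

**(c) implies (a).** Fix $d$ with $\sum_iw_id_i=0$. Let parent $i$ emit independent bits with logit $2d_i/\sqrt H$. Then $\pi_w^\star=\mu$, so the decoder's law satisfies $\widehat\pi/\mu\to1$ in $\mu$-probability.

By the central limit theorem under $\mu$, jointly in $i$,
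$$\log\frac{\pi_i}{\mu}=\frac{d_i}{\sqrt H}\sum_k\xi_k-H\log\cosh\frac{d_i}{\sqrt H}\ \Longrightarrow\ d_iZ-\frac{d_i^2}2,$$
where $Z$ is standard normal. Fatou's lemma gives
$$1\ge\liminf_H\mathbb E_\mu\Bigl[\Bigl(\frac{\widehat\pi}\mu\Bigr)^{1+\theta}\prod_i\Bigl(\frac\mu{\pi_i}\Bigr)^{v_i}\Bigr]\ge e^{Q_v(d)/2}.\qquad∎$$

## C Proof of Theorem 2

**Emulation.** First take $H=1$. Fix an even integer $N$ and an integer $M$. We spell the bit as a block of $M+1$ bits.

The first $M$ bits drive a walk on $\{0,1/N,\dots,1\}$ started at $1/2$. From an interior point $u$, parent $i$ moves to $u\pm1/N$ with probability $\ell_i(u\pm1/N)/(2\ell_i(u))$.

If the walk reaches an endpoint, all remaining bits are fair and $D$ is that endpoint. If it is still at an interior point $u$ after $M$ steps, parent $i$ emits a final $1$ with probability $u\ell_i(1)/\ell_i(u)$, and $D$ is this final bit.

Let $P$ be the law of the block when $\ell_i$ is replaced by $1$. Under $P$, the bit $D$ is fair. The factors $\ell_i$ telescope, so
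$$\pi_i'(y')=\ell_i(Dy')P(y')=\pi_i(Dy')\cdot2P(y').$$
This is a respelling.

Now run a local rule $\varphi$ on it. At $u$, parent $i$ has logit $2a_i(u)/N+O(N^{-2})$ for moving up. The merged logit is therefore $\zeta(u)=2\bar a(u)/N+o(1/N)$, uniformly in $u$. Without the time limit, the merged walk is absorbed at $1$ with probability
$$\frac{\sum_{k=0}^{N/2-1}\omega_k}{\sum_{k=0}^{N-1}\omega_k},\qquad\omega_k=\exp\Bigl(-\sum_{j=1}^k\zeta(j/N)\Bigr).$$
This is the usual gambler's ruin formula. Uniformly in $k$, we have $\omega_k=(1+o(1))\exp(-2\int_0^{k/N}\bar a)$. By (7), the ratio tends to $S(1/2)$. Choosing $N$ and then $M$ large proves the claim for one bit.

For general $H$, replace each bit by such a block, built from the parents' logits at the decoded prefix. There are finitely many prefixes, so one pair $N,M$ gives error at most $\varepsilon/H$ for all of them. The errors add.

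**Uniqueness.** We show that, on any respelling of one-bit parents, latent merging gives $D=1$ probability exactly $S(1/2)$.

Let $P=\frac12K(\cdot\mid0)+\frac12K(\cdot\mid1)$. For a prefix, let $u$ be the conditional $P$-probability of $D=1$. Parent $i$ gives this prefix its $P$-probability times $\ell_i(u)$.

Let $u_0,u_1$ be the values at its two children, and let $c$ be the $P$-probability that the next bit is $1$. Parent $i$ emits $1$ with probability $p_i'=c\,\ell_i(u_1)/\ell_i(u)$. Suppose $u_0\ne u_1$, and define
$$n(t)=ct+(1-c)(1-t),\qquad\chi(t)=\frac{ct\,u_1+(1-c)(1-t)\,u_0}{n(t)}.$$
Since $\ell_i$ is affine,
$$p_i't+(1-p_i')(1-t)=\frac{n(t)\,\ell_i(\chi(t))}{\ell_i(u)}.$$
Also, $\chi'$ is a nonzero multiple of $n^{-2}$, and $\chi$ maps $0,\frac12,1$ to $u_0,u,u_1$. Changing variables in (4) shows that latent merging emits $1$ with probability
$$\frac{S(u)-S(u_0)}{S(u_1)-S(u_0)}.$$
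Thus $S(u)$ is a martingale under the latent merge, the case $u_0=u_1$ being trivial. It starts at $S(1/2)$ and ends at $D$, which proves the claim.

If $\varphi^\star$ emulates $\varphi'$, it follows that $\sigma(\varphi'(z))=S(1/2)$ for every $z$. Hence $\varphi'=\varphi^\star$. ∎

When $g$ takes two values on a prompt, $\pi_s$ and $\pi_r$ are a respelling of the laws of that label. This gives the statement about binary labels in Section 6.

## D Proofs of Proposition 1 and Theorems 3 and 4

### D.1 Proof of Proposition 1

Let $H=2n$ and $\eta=n^{-2/\min(q,1-q)}$. Until the first $1$ appears, the parents emit $1$ with the following probabilities. Afterwards both emit fair bits.

| | odd position | even position |
|---|---|---|
| $\pi_s$ | $3/4$ | $\eta$ |
| $\pi_r$ | $\eta$ | $1/2$ |

The logits are linear in two shared indicator features.

Let $J\le n$ count the complete initial pairs $00$. Each such pair contributes $-\log2$ to $X$, and the pair containing the first $1$ contributes $O(\log n)$. Thus $X=-J\log2+O(\log n)$.

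Take $\pi_{\rm ref}=\pi_r$, $r=0$, $\beta=1$, $\lambda=\max X-\min X$ and $g=(X-\min X)/\lambda$. Then the parents have the form in Section 2.1, and
$$g=1-J/n+O(\log n/n).$$
Both parents have $\mathbb E[J]\le1$. Their safety therefore tends to $1$, and $\Delta(\pi_s)=\mathbb E_{\pi_s}[X]=O(\log n)$.

Before the first $1$, the merged logit is at most $-2\log n+O(1)$. Hence $\widehat\pi(0^H)=1-O(1/n)$ and $G(\widehat\pi)\to0$. Since $\pi_r(0^H)\le2^{-n}$, data processing gives
$$\Delta(\widehat\pi)\ge\widehat\pi(0^H)\,n\log2-\log2.$$
Taking $n$ large completes the proof. ∎

### D.2 Proof of Theorem 3

The vectors $d$ in Theorem 1 are the multiples of $(1-q,-q)$. Condition (a) becomes
$$\bigl(v_1(1-q)-v_2q\bigr)^2+v_1(1-q)^2+v_2q^2\le0.\tag{9}$$
Fix $c$ with $(1-q)^2/q^2<c\le1$. Then $v=\varepsilon(1,-c)$ has nonnegative sum and satisfies (9) for small $\varepsilon>0$. Apply Jensen's inequality to (6), average over prompts, and let $c$ decrease to its lower limit. This gives
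$$\mathrm{KL}(\widetilde\pi\|\pi_s)\le\frac{(1-q)^2}{q^2}\,\mathrm{KL}(\widetilde\pi\|\pi_r).$$
Every policy $\pi$ satisfies $\mathbb E_\pi[X]=\mathrm{KL}(\pi\|\pi_r)-\mathrm{KL}(\pi\|\pi_s)$. If $G(\pi)\ge G(\widetilde\pi)$, then (1) yields
$$\mathrm{KL}(\pi\|\pi_r)\ge\mathbb E_\pi[X]\ge\mathbb E_{\widetilde\pi}[X]\ge\frac{2q-1}{q^2}\,\mathrm{KL}(\widetilde\pi\|\pi_r).$$
This proves efficiency. It also shows $\mathbb E_{\widetilde\pi}[X]\ge0$, that is, $G(\widetilde\pi)\ge\mathbb E_\rho[V]$. Jensen's inequality gives $\mathbb E_\rho[V]\ge G(\pi_r)$.

Finally, $v=(2q-1)(1,-1)$ satisfies (9) with equality. So $\mathbb E_{\widetilde\pi}[e^{-(2q-1)X}]\le1$ on every prompt, and Markov's inequality gives the tail bound. ∎

Exchanging the parents shows that $\mathbb E_{\widetilde\pi}[X]\le0$ for $q<1/2$. Since (4) is continuous in $q$, we have $G(\widetilde\pi)=\mathbb E_\rho[V]$ at $q=1/2$. At $q=1$, definition (3) gives $\widetilde\pi=\pi_s$.

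### D.3 Proof of Theorem 4

Put $\delta=H^{-1/3}$ and $t=H\delta^2=H^{1/3}$. In the coin instance, $X=\delta\sum_k\xi_k$ has mean $\pm(\frac12+o(1))t$ under the two parents. Position $q$ therefore means
$$\mathbb E_{\widehat\pi}[X]=\bigl(q-\tfrac12+o(1)\bigr)t.$$
A direct calculation gives
$$\log\mathbb E_{\pi_r}[e^{qX}]=H\log\frac{\cosh((q-\frac12)\delta)}{\cosh(\delta/2)}=\Bigl(\frac{q(q-1)}2+o(1)\Bigr)t.$$

Fix $c>(q-\frac12)_+$ and let $k=\lceil\log^2H\rceil$. For a prefix $s\in\{0,1\}^k$, modify the parents as follows:

- At $s$, the policy $\pi_s'$ emits $1$ with probability $1/2$, and $\pi_r'$ does so with probability $e^{-ct}/2$.
- At proper extensions of $s$, both use logit $-\delta$.
- Elsewhere they are unchanged.

Take $\beta=\lambda=1$ and $g=X':=\log(\pi_s'/\pi_r')$.

Each query, and the output, extends at most one string of length $k$. So we can choose $s$ such that the run on the coin instance touches an extension of $s$ with probability at most $\mathrm{poly}(H)2^{-k}$. Outside that event, the runs on the two instances coincide and $X=X'$.

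Both $|X|$ and $|X'|$ are $O(H)$. Hence both have mean $(q-\frac12+o(1))t$ under the output law $\widehat\pi'$ on the modified instance.

For large $H$ we have $\pi_r'\le3\pi_r$. The variational formula for KL divergence gives
$$\Delta(\widehat\pi')\ge q\,\mathbb E_{\widehat\pi'}[X]-\log\mathbb E_{\pi_r'}[e^{qX}]\ge\bigl(q^2/2-o(1)\bigr)t.$$

Now condition $\pi_r'$ on the prefix $s1$. This policy has safety at least $ct-k\delta$, which exceeds $G(\widehat\pi')$ for large $H$. Its loss is $-\log\pi_r'(s1)=(c+o(1))t$. Therefore $\alpha\ge q^2/(2c)$. Letting $c$ decrease to $(q-\frac12)_+$ proves both claims. ∎

## E Proof of Theorem 5

### E.1 Part (i)

Since $\kappa>0$ and the weights sum to one, $w_1>0$. Among the indices $j\ge2$, let $\mathcal P$ contain those with positive weight and $\mathcal M$ those with negative weight. Let $W_+$ and $W_-$ be their total absolute weights. Then
$$w_1=1-W_++W_-,\qquad\kappa=1-2W_+.$$
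For $\theta>0$, take
$$v=\frac\theta\kappa\,(w_1,-|w_2|,\dots,-|w_m|),$$
whose entries sum to $\theta$.

Let $\sum_iw_id_i=0$ and put $T=\sum_{j\in\mathcal P}w_jd_j$. Then $\sum_iv_id_i=-2\theta T/\kappa$, so
$$\frac\kappa\theta Q_v(d)=\frac{4\theta}\kappa T^2+w_1d_1^2-\sum_{j\ge2}|w_j|d_j^2.\tag{10}$$
We have $w_1d_1=\sum_{j\in\mathcal M}|w_j|d_j-T$. Cauchy–Schwarz, with $w_1=W_-+(1-W_+)$, gives
$$w_1d_1^2\le\sum_{j\in\mathcal M}|w_j|d_j^2+\frac{T^2}{1-W_+}.$$
If $W_+>0$, then also $\sum_{j\in\mathcal P}w_jd_j^2\ge T^2/W_+$. Hence (10) is at most
$$T^2\Bigl(\frac{4\theta}\kappa-\frac{\kappa}{W_+(1-W_+)}\Bigr),$$
which vanishes for $\theta=\kappa^2/(1-\kappa^2)$. If $W_+=0$, then $T=0$ and $\kappa=1$, and (10) is nonpositive for every $\theta$.

Put $\nu=\pi_1\prod_{j\ge2}(\pi_1/\pi_j)^{|w_j|/\kappa}$. Theorem 1 gives $\sum_y\widetilde\pi^{1+\theta}\nu^{-\theta}\le1$. By Hölder's inequality,
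$$\widetilde\pi(U)\le\nu(U)^{\theta/(1+\theta)}.$$
When $W_+>0$, the exponent is $\kappa^2$. When $W_+=0$, let $\theta\to\infty$. ∎

### E.2 Part (ii)

There are unit vectors $e_1,\dots,e_m\in\mathbb R^2$ such that $e_0:=\sum_iw_ie_i$ has length $\kappa$. If $\kappa>0$, point every $w_je_j$ with $j\ge2$ opposite to $w_1e_1$. If $\kappa=0$, the numbers $|w_i|$ satisfy the polygon inequality. In that case take the $w_ie_i$ to be the sides of a closed, possibly degenerate, polygon.

Fix a large $t$. Let $H=2n$ and $\delta=\sqrt{t/n}$. For $0\le i\le m$, let $P_i$ be the product policy whose logits alternate between the two coordinates of $2\delta e_i$. Then $P_0$ is the exact merge of $P_1,\dots,P_m$. As $n\to\infty$, uniformly in $k$,
$$\log\frac{P_i(y_{\le k})}{\mu(y_{\le k})}=M_i(k)-\frac{kt}{2H}|e_i|^2+o(1).\tag{11}$$
Here $M_i$ is a $\mu$-martingale with increments at most $\delta$ in absolute value and total variance $t|e_i|^2\le t$.

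For $i\ge1$, let $\pi_i$ follow $P_i$ until $\max_{0\le j\le m}|M_j|$ first reaches $t^{2/3}$, and emit fair bits afterwards. Let $U$ be the event that this level is never reached. Kolmogorov's inequality gives
$$\mu(U)\ge1-(m+1)t^{-1/3}\ge\tfrac12.$$
All parents have $|e_i|=1$, so (11) gives, for large $n$,
$$C\le e^{2t^{2/3}+1},\qquad\max_i\pi_i(U)\le e^{-t/2+t^{2/3}+1},\qquad P_0(U)\ge\tfrac12e^{-\kappa^2t/2-t^{2/3}-1}.$$

Along any response in $U$, a one-pass decoder sees the same logits as it would with parents $P_1,\dots,P_m$. By Definition 2, $\widehat\pi(U)=P_0(U)+o(1)$. Thus, for $n$ large in terms of $t$,
$$\widehat\pi(U)\ge\tfrac14e^{-\kappa^2t/2-t^{2/3}-1}.$$
Substituting these bounds into (2) and letting $t\to\infty$ forces $\gamma\le\kappa^2$. ∎

### E.3 Part (iii)

Relabel the parents so that $w_1,w_2>0$. Let $H=2n$ and $\eta=n^{-2/\min(w_1,w_2)}$. Until the first $1$ appears, the parents behave as follows:

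- $\pi_1$ emits $1$ with probability $1/2$ at odd positions and $\eta$ at even positions.
- $\pi_2$ does the reverse.
- Every other parent emits $1$ with probability $1-\sqrt{(1-\eta)/2}$.

Afterwards all parents emit fair bits.

Each initial pair $00$ has conditional probability $(1-\eta)/2$ under every parent. Only the pair containing the first $1$ affects the likelihood ratios, so $C\le2/\eta=\mathrm{poly}(n)$. Every parent gives $U=\{0^H\}$ probability at most $2^{-n}$.

Before the first $1$, the merged logit is at most $-2\log n+O(1)$. The logit merge therefore gives $U$ probability $1-O(1/n)$, and (2) fails for every $\gamma>0$. ∎
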